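\documentclass[draftcls, 12pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{The minimal number of hidden states of a dynamical structure function: a $12\sin(\pi/18)$-approximation, optimal under the Unique Games Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dynamical structure function records the causal links between the measured states of a linear network. The smallest number of hidden states in a realization of it indicates how much of the network has escaped measurement. Earlier algorithms find this number under assumptions on the poles and zeros, and take exponential time in the worst case. This paper treats arbitrary dynamical structure functions. We give a linear programming lower bound that is always within a factor $\rho=12\sin(\pi/18)=2.0837\ldots$ of the minimal number of hidden states, and show that this constant is sharp. For data with rational coefficients, a deterministic polynomial-time algorithm computes the bound and specifies a real realization within the same factor. Assuming the Unique Games Conjecture, of which a proof appeared in a 2026 preprint, achieving any smaller constant factor is NP-hard, even when every row of the dynamical structure function has McMillan degree two.
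\end{abstract}

\section{Introduction}

In most experiments on biological or engineered networks, only some of the states are recorded. The others are seen through the dynamics that they add to the links between the recorded ones. It is natural to ask how many such hidden states the data force upon us, since the answer tells an experimenter how much remains to be measured.

Dynamical structure functions, introduced by Gon\c{c}alves and Warnick \cite{GW}, make this question precise for linear systems. Such a function is a pair $[Q,P]$ of transfer matrices that describes how each measured state depends on the other measured states and on the inputs. The task is to find, among the state-space models that produce $[Q,P]$, one with the smallest number $h$ of hidden states.

Yuan, Stan, Warnick and Gon\c{c}alves \cite{YSWG} studied the case in which $[I-Q~~P]$ has $l$ simple poles, with residues of rank one, and no zeros. Their main result is $h=l-\phi$, where $\phi$ is the size of a maximum clique in a graph built from the residues; see also \cite{YRY}. Yuan, Glover and Gon\c{c}alves \cite{YGG} allowed zeros distinct from the poles, kept the poles simple, and arrived at a binary integer program. Both procedures take exponential time in the worst case. They leave open what can be guaranteed in polynomial time, and what happens for general pole and zero structures. We answer these questions in three parts, all governed by the constant
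\[
\rho=12\sin(\pi/18)=2.0837\ldots .
\]

First, we define a linear program whose value $h^*$ satisfies $h^*\le h\le\rho h^*$ for every $[Q,P]$. Poles and zeros may be repeated, complex or coincident. When the coefficients are rational, a deterministic polynomial-time algorithm finds $h^*$ and the self-loop dynamics, in factored form, of a real realization with at most $\rho h^*$ hidden states (Theorem~\ref{th:alg}).

Second, under the Unique Games Conjecture \cite{Khot}, it is NP-hard to approximate $h$ within any constant factor below $\rho$ (Theorem~\ref{th:hard}). A proof of the conjecture is given in the recent preprint \cite{UGT}. With that result, the best factor attainable in polynomial time is exactly $\rho$ unless $\mathrm{P}=\mathrm{NP}$. In particular, the problem is strictly harder to approximate than vertex cover, whose threshold is $2$ \cite{KR}.

Third, with no complexity assumption, the supremum of $h/h^*$ equals $\rho$ (Example~\ref{ex:gap}). All three statements concern the number of hidden states. The approximation guarantee carries over to the total order, but we do not claim that it is optimal for that quantity.

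Several of our tools come from combinatorial optimization. The relaxation combines the Lov\'asz extension \cite{Lov} with knapsack-cover inequalities \cite{CFLP}. Threshold rounding of the Lov\'asz extension was used for submodular cost allocation in \cite{CE}. The hardness proof uses the subcube test of Bansal and Khot \cite{BK} in the form given by Svensson \cite{Sve}, and it is made deterministic by adapting a determinant argument of L\"uck \cite{Luck}. The constant $\rho$ comes from the realization problem itself. The rows of $[I-Q~~P]$ are independent, and this limits how many modes they can share. We show that this limit pays for the errors of the rounding, and we construct networks on which nothing is left over.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:hard} proves the matching hardness result. Section~\ref{sec:ex} gives an extremal example, and Section~\ref{sec:con} concludes. Three technical lemmas are proved in the Appendix.

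\section{System Model}\label{sec:model}

Consider a real system with measured state $y\in\mathbb{R}^p$, hidden state $z$ and input $u\in\mathbb{R}^m$:
\begin{equation}\label{eq:sys}
\begin{bmatrix}\dot y\\ \dot z\end{bmatrix}
=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}
\begin{bmatrix}y\\ z\end{bmatrix}
+\begin{bmatrix}B_1\\B_2\end{bmatrix}u .
\end{equation}
Eliminating $z$ in the Laplace domain gives $sY=WY+VU$, where
\begin{equation}\label{eq:WV}
[W~~V]=[A_{11}~~B_1]+A_{12}(sI-A_{22})^{-1}[A_{21}~~B_2].
\end{equation}
Let $R=\diag(R_1,\dots,R_p)$ be the diagonal part of $W$. Put $Q=(sI-R)^{-1}(W-R)$ and $P=(sI-R)^{-1}V$, so that
\begin{equation}\label{eq:factor}
[sI-W~~V]=(sI-R)[I-Q~~P].
\end{equation}

\begin{definition}
A \emph{dynamical structure function} is a pair $[Q,P]$ of strictly proper real rational matrices, of sizes $p\times p$ and $p\times m$, such that $Q$ has zero diagonal. A \emph{realization} of it is a system \eqref{eq:sys} that produces this pair. We write $h$ for the least dimension of $z$ in a realization, so that the minimal order is $p+h$.
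\end{definition}

Given $[Q,P]$, every proper real diagonal $R$ defines through \eqref{eq:factor} a proper $[W~~V]$ in which $W$ has diagonal part $R$. Hence, as observed in \cite{YSWG,YGG}, $h$ is the minimum over $R$ of the McMillan degree of $[W~~V]$. Once $R$ is chosen, an ordinary minimal realization \eqref{eq:WV} supplies the matrices in \eqref{eq:sys}.

We now express this minimum in terms of polynomials. Let $\chi_i$ be the monic least common denominator of row $i$ of $[Q~~P]$. Its degree $d_i$ is the McMillan degree of that row. The matrix
\[
N=\diag(\chi_1,\dots,\chi_p)\,[I-Q~~P]
\]
is polynomial. Its row $N_i$ has degree $d_i$, and the leading coefficients of the rows form $[I~~0]$. The determinant $\Delta$ of the first $p$ columns of $N$ is therefore monic of degree $\sum_i d_i$.

Write $\langle F\rangle$ for the strictly proper part of a rational vector $F$, and $a_+=\max(a,0)$. For a tuple $q=(q_1,\dots,q_p)$ of monic complex polynomials, define
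\[
H(q)=\dim_{\mathbb{C}}\operatorname{span}\{\langle fN_i/q_i\rangle:\ f\in\mathbb{C}[s],\ 1\le i\le p\}.
\]
For $\lambda\in\mathbb{C}$ and nonnegative integers $k_1,\dots,k_p$, define
\[
E_{\lambda ik}=\langle N_i/(s-\lambda)^k\rangle,\qquad
g_\lambda(k_1,\dots,k_p)=\rank\{E_{\lambda ik}:\ 1\le i\le p,\ 1\le k\le k_i\}.
\]
Raising one argument of $g_\lambda$ by one raises its value by zero or one.

\begin{lemma}\label{lem:H}
The following statements hold.
\begin{enumerate}
\item[(a)] $H(q)=\sum_{\lambda\in\mathbb{C}}g_\lambda(\operatorname{ord}_\lambda q_1,\dots,\operatorname{ord}_\lambda q_p)$.
\item[(b)] If $\Delta(\lambda)\ne0$, then $g_\lambda(k_1,\dots,k_p)=\sum_i k_i$.
\item[(c)] $H(q)\ge\sum_i(\deg q_i-d_i)_+$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By partial fractions, the space that defines $H(q)$ is spanned by the $E_{\lambda ik}$ with $k\le\operatorname{ord}_\lambda q_i$. The spans belonging to different $\lambda$ form a direct sum, which gives (a). If $\Delta(\lambda)\ne0$, the vectors $N_i(\lambda)$ are independent. The pole of highest order in a nontrivial combination of the $E_{\lambda ik}$ then cannot cancel, which gives (b). Finally, the vectors $s^jN_i/q_i$ with $0\le j<\deg q_i-d_i$ are strictly proper. They are independent over $\mathbb{C}$ because the rows of $N$ are independent over $\mathbb{C}(s)$. This gives (c).
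\end{IEEEproof}

Let $\lambda_*$ be the least nonnegative integer that is not a root of $\Delta$. Let $\Lambda$ consist of $\lambda_*$ and the roots of $\Delta$ with nonnegative imaginary part. For $\lambda\in\Lambda$, let $\psi_\lambda$ be its monic minimal polynomial over $\mathbb{R}$, of degree $e_\lambda\in\{1,2\}$. Put $\ell=\max(1,d_1,\dots,d_p)$.

A \emph{table} is an array $x=(x_{\lambda i})$ with entries in $\{0,\dots,\ell\}$, indexed by $\lambda\in\Lambda$ and $1\le i\le p$. Write $x_\lambda=(x_{\lambda1},\dots,x_{\lambda p})$ and
\[
q_i^x=\prod_{\lambda\in\Lambda}\psi_\lambda^{x_{\lambda i}},\qquad
|x_i|=\deg q^x_i=\sum_{\lambda\in\Lambda}e_\lambda x_{\lambda i},\qquad
g(x)=\sum_{\lambda\in\Lambda}e_\lambda g_\lambda(x_\lambda).
\]
Since $N$ is real, $g_{\bar\lambda}=g_\lambda$, and so $g(x)=H(q^x)$.

\begin{proposition}\label{prop:table}
The number $h$ is the minimum of $H(q)$ over real monic $q_i$ with $\deg q_i\ge d_i-1$, and this minimum is attained at some $q^x$. Moreover, for any table $x$, the choice
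\begin{equation}\label{eq:R}
R_i=s-(s-\lambda_*)^{|x_i|-d_i+1}\,\chi_i/q_i^x
\end{equation}
yields a realization whose number of hidden states is at most
\begin{equation}\label{eq:cost}
c(x)=g(x)+\sum_i(d_i-1-|x_i|)_+ .
\end{equation}
\end{proposition}
\begin{IEEEproof}
A real rational $R_i$ is proper exactly when $(s-R_i)/\chi_i=a_i/q_i$ for real monic polynomials with $\deg q_i-\deg a_i=d_i-1$. Row $i$ of \eqref{eq:factor} is then $a_iN_i/q_i$. The McMillan degree of $[W~~V]$ is the rank of its block Hankel matrix \cite{Kai}. Up to signs of columns, the rows of that matrix are the expansions at infinity of the vectors $\langle s^ja_iN_i/q_i\rangle$, $j\ge0$. The rank is thus at most $H(q)$. It equals $H(q)$ when the fractions $a_i/q_i$ are in lowest terms, because $a_i$ is then invertible modulo $q_i$. This proves the formula for $h$.

In an optimal $q$, replace every root that is not a root of $\Delta$ by $\lambda_*$. By Lemma~\ref{lem:H}(a) and (b), this leaves $H(q)$ unchanged. Then lower every multiplicity above $\ell$ to $\ell$. The degree constraints still hold and $H(q)$ does not increase, so we obtain an optimal $q^x$.

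In \eqref{eq:R}, a nonnegative power of $s-\lambda_*$ plays the role of $a_i$. A negative power adds $d_i-1-|x_i|$ linear factors to $q_i^x$, and each of them raises $H$ by at most one.
\end{IEEEproof}

\begin{example}
The example of \cite{YSWG} has $p=3$, $Q_{ij}=1/(s+j)$ for $i\ne j$, and $P_i=1/(s+4)$. Here $d_i=3$, so each row needs two roots. All three rows of $N(-4)$ are parallel, and so are rows $2$ and $3$ of $N(-1)$. Taking $q_1=(s+2)(s+4)$ and $q_2=q_3=(s+1)(s+4)$ gives $H(q)=3$ and $R=\diag(-3,-3,-2)$. This is one of the minimal realizations found there.
\end{example}

In statements about running time, the entries of $[Q,P]$ have rational coefficients, listed in full in binary. An algebraic number is represented by its minimal polynomial over $\mathbb{Q}$ and an isolating rectangle. The algorithm outputs a table, and hence $R$ in the factored form \eqref{eq:R}. This avoids computing in the splitting field of $\Delta$, whose degree may be exponential.

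\section{Algorithm to find a nearly minimal realization}\label{sec:alg}

Put $\kappa=\rho/2-1$ and $t_0=\kappa/\rho=1/2-1/\rho$. The triple angle formula shows that $\rho/6=2\sin(\pi/18)$ is a root of $y^3=3y-1$. Thus
\begin{equation}\label{eq:kappa}
\Big(\frac{1+\kappa}{3}\Big)^3=\kappa,\qquad 0.0418<\kappa<0.042 .
\end{equation}
The algorithm has three steps.

\noindent{\em {\bf Step 1:} Find the candidate modes.}\\
Compute $N$, $\Delta$, $\Lambda$ and the vectors $E_{\lambda ik}$ for $\lambda\in\Lambda$ and $k\le\ell$.

\noindent{\em {\bf Step 2:} Compute a lower bound.}\\
Introduce variables with $1\ge w_{\lambda i1}\ge\dots\ge w_{\lambda i\ell}\ge0$. They define tables $x(t)$, nonincreasing in $t\in[0,1)$, by
\[
x_{\lambda i}(t)=\#\{k:\ w_{\lambda ik}>t\}.
\]
Let $h^*$ be the minimum of $\int_0^1g(x(t))\,dt$ subject to the following constraints. For every $i$ and every $z\in\{0,\dots,\ell\}^\Lambda$ such that $r=d_i-1-\sum_\lambda e_\lambda z_\lambda$ is positive,
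\begin{equation}\label{eq:cover}
\sum_{\lambda\in\Lambda}\int_0^1\min\{r,\ e_\lambda(x_{\lambda i}(t)-z_\lambda)_+\}\,dt\ \ge\ r .
\end{equation}
Find an optimal $w$.

\noindent{\em {\bf Step 3:} Round and construct $R$.}\\
For each $\lambda\in\Lambda$, independently draw $\theta_\lambda$ uniformly from $[t_0,1/2]$, and set $\hat x_\lambda=x_\lambda(\theta_\lambda)$. Return $\hat x$ and the matrix $R$ given by \eqref{eq:R}.

The random choices will be removed below. A constant family $x(t)=x$ with $|x_i|\ge d_i-1$ for all $i$ satisfies \eqref{eq:cover}, so Proposition~\ref{prop:table} gives $h^*\le h$.

Step~3 may leave a row with too few roots, and \eqref{eq:cost} charges one state for each missing root. We will pay for these states with the part of the objective over $[0,t_0]$, which the rounding does not use. The following inequality, proved in the Appendix, makes this possible.

\begin{lemma}\label{lem:def}
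Let $r\ge1$ and $0\le c_j\le r$ be integers, and let $Y_j\in\{0,\dots,c_j\}$ be finitely many independent random variables. Put $S=\sum_jY_j$, $n=\sum_jc_j$ and $\mu=\E S$. Then
\[
\E(r-S)_+\le\max\{\kappa(n-r-1),\ 2r-\mu\}.
\]
\end{lemma}

\begin{proposition}\label{prop:row}
For every row $i$,
\begin{equation}\label{eq:row}
\E(d_i-1-|\hat x_i|)_+\ \le\ \rho\int_0^{t_0}(|x_i(t)|-d_i)_+\,dt .
\end{equation}
\end{proposition}
\begin{IEEEproof}
Take $z_\lambda=x_{\lambda i}(1/2)$ and $r=d_i-1-\sum_\lambda e_\lambda z_\lambda$. Since $\hat x_{\lambda i}\ge z_\lambda$, the left side vanishes if $r\le0$. Suppose $r\ge1$, and let $Y_\lambda(t)$ be the integrand in \eqref{eq:cover}. It is nonincreasing and vanishes for $t\ge1/2$.

Put $S=\sum_\lambda Y_\lambda(\theta_\lambda)$, $c_\lambda=Y_\lambda(t_0)$ and $n=\sum_\lambda c_\lambda$. Then $d_i-1-|\hat x_i|\le r-S$. The interval $[t_0,1/2]$ has length $1/\rho$, so
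\[
\mu=\E S=\rho\int_{t_0}^{1/2}\sum_\lambda Y_\lambda(t)\,dt .
\]
For $t\le t_0$ we have $|x_i(t)|-d_i\ge\sum_\lambda Y_\lambda(t)-r-1$. Since $\rho t_0=\kappa$, the right side of \eqref{eq:row} is at least
\[
J=\rho\int_0^{t_0}\sum_\lambda Y_\lambda(t)\,dt-\kappa(r+1).
\]
Monotonicity gives $J\ge\kappa(n-r-1)$. Constraint \eqref{eq:cover} and $\rho=2+2\kappa$ give
\[
J\ge\rho r-\mu-\kappa(r+1)=2r-\mu+\kappa(r-1)\ge2r-\mu .
\]
Lemma~\ref{lem:def} now shows that $\E(r-S)_+\le J$.
\end{IEEEproof}

\begin{theorem}\label{th:alg}
Every dynamical structure function satisfies $h^*\le h\le\rho h^*$. If its coefficients are rational, a deterministic polynomial-time algorithm computes $h^*$ and a table for which \eqref{eq:R} yields a real realization with at most $\rho h^*$ hidden states.
\end{theorem}
\begin{IEEEproof}
Since $g$ is a sum over $\lambda$, we have $\E g(\hat x)=\rho\int_{t_0}^{1/2}g(x(t))\,dt$. Sum \eqref{eq:row} over $i$ and apply Lemma~\ref{lem:H}(c) to $q^{x(t)}$. This gives
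\[
\E c(\hat x)\le\rho\int_{t_0}^{1/2}g(x(t))\,dt+\rho\int_0^{t_0}g(x(t))\,dt\le\rho h^* .
\]
By Proposition~\ref{prop:table}, $h\le\rho h^*$. It remains to implement the three steps.

In Step~1, the coordinates of $E_{\lambda ik}$ are Taylor coefficients of $N_i$ at $\lambda$. They lie in $\mathbb{Q}(\lambda)$, which has degree at most $\max(1,\deg\Delta)$. Factoring $\Delta$, isolating its roots and computing ranks in each of these fields take polynomial time by standard methods; see \cite{Len,GLS}.

Step~2 is a linear program with rational data. For any function $\varphi$ with $\varphi(0)=0$,
\[
\int_0^1\varphi(x_{\lambda i}(t))\,dt=\sum_k\big(\varphi(k)-\varphi(k-1)\big)w_{\lambda ik},
\]
so \eqref{eq:cover} is linear in $w$. For fixed $i$ and $r$, its left side is a sum of terms that each depend on one $z_\lambda$. Dynamic programming over the partial sums of $\sum_\lambda e_\lambda z_\lambda$ therefore finds a violated constraint if there is one. By the greedy algorithm for matroids \cite{Lov},
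\[
\int_0^1g_\lambda(x_\lambda(t))\,dt=\max_{\mathcal I}\sum_{(i,k)\in\mathcal I}w_{\lambda ik},
\]
where $\mathcal I$ ranges over the index sets of independent families of the $E_{\lambda ik}$. The greedy algorithm also finds a maximizer, and so separates over the epigraph of this function. All these inequalities have integer coefficients of polynomial size. The equivalence of separation and optimization \cite[Theorem~6.4.9]{GLS} gives an exact optimum in polynomial time.

In Step~3, each $\hat x_\lambda$ takes at most $p\ell+1$ values, with probabilities in the fixed cubic field $\mathbb{Q}(\rho)$. Suppose that some of the $\hat x_\lambda$ have been fixed. The conditional law of each $|\hat x_i|$ is a convolution supported on $\{0,\dots,2\ell|\Lambda|\}$, so the conditional expectation of $c(\hat x)$ can be computed exactly in polynomial time. Fix the $\hat x_\lambda$ one at a time without increasing this expectation. The resulting table has $c(\hat x)\le\rho h^*$.
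\end{IEEEproof}

\section{Optimality of the approximation factor}\label{sec:hard}

A \emph{unique game} with $n$ labels is a bipartite multigraph with sides $\mathcal U$ and $\mathcal V$, together with a permutation $\pi_e$ of $\{1,\dots,n\}$ for each edge $e$. A labeling $b$ of the vertices satisfies $e=(u,v)$ if $\pi_e(b(v))=b(u)$. The value of the game is the largest fraction of edges that a labeling satisfies. The Unique Games Conjecture \cite{Khot,KR,UGT} states that for every $\gamma\in(0,1/2)$ there is an $n$ for which it is NP-hard to distinguish value at least $1-\gamma$ from value at most $\gamma$.

Our reduction passes through constant matrices. We write $F[I,C]$ for the submatrix of $F$ with rows $I$ and columns $C$.

\begin{lemma}\label{lem:embed}
Let $F$ be a matrix over $\mathbb{Q}$ of full row rank, with more columns than rows. Suppose that its columns are partitioned into blocks $C_\lambda$, labeled by distinct integers, and that row $i$ has nonzero entries in exactly three blocks, whose labels form the set $J_i$. One can construct in polynomial time a dynamical structure function with rational coefficients and all $d_i=2$ such that
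\begin{equation}\label{eq:assign}
h=\min\Big\{|I'|+\sum_\lambda\rank F[I_\lambda,C_\lambda]\Big\}.
\end{equation}
The minimum is over partitions of the rows into a set $I'$ and sets $I_\lambda\subseteq\{i:\lambda\in J_i\}$.
\end{lemma}
\begin{IEEEproof}
Let $\Theta$ be the diagonal matrix of column labels, and choose an invertible $\Gamma$ over $\mathbb{Q}$ with $F\Gamma=[I~~0]$. Put
\[
\tilde N_i(s)=\prod_{\lambda\in J_i}(s-\lambda)\cdot F_i\,(sI-\Theta)^{-1},\qquad N=\tilde N\Gamma .
\]
The row $\tilde N_i$ is a polynomial of degree two with leading coefficient $F_i$, and it vanishes nowhere. Hence $N=s^2[I~~0]+O(s)$. Dividing each row $N_i$ by $\chi_i=N_{ii}$ defines $[I-Q~~P]$ for a dynamical structure function with least common denominators $\chi_i$.

By Proposition~\ref{prop:table}, we must minimize $H(q)$ over real $q_i$ of degree at least one. Replacing each $q_i$ by one of its complex factors $s-\lambda_i$ does not increase $H$. For such linear polynomials, Lemma~\ref{lem:H}(a) gives
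\[
H(q)=\sum_{\lambda\in\mathbb{C}}\rank\{\tilde N_i(\lambda):\ \lambda_i=\lambda\}.
\]
Fix $\lambda$, with $C_\lambda=\emptyset$ if $\lambda$ is not a label. If $\lambda\in J_i$, then $\tilde N_i(\lambda)$ is supported on $C_\lambda$, where it is a nonzero multiple of $F_i$. The rows $\tilde N_i(\lambda)$ with $\lambda\notin J_i$ vanish on $C_\lambda$. They arise from the corresponding rows of $F$ by nonzero row and column scalings, so they are independent. Thus $H(q)$ equals the expression in \eqref{eq:assign} for $I'=\{i:\lambda_i\notin J_i\}$ and $I_\lambda=\{i:\lambda_i=\lambda\in J_i\}$. Every admissible partition arises from real $\lambda_i$, which proves \eqref{eq:assign}.
\end{IEEEproof}

A \emph{pattern} marks some positions of a matrix as free and requires the others to be zero. Its \emph{term rank} is the largest number of free positions of which no two share a row or a column. Generic entries give every submatrix a rank equal to its term rank. The next lemma, proved in the Appendix, comes close to this with explicit entries.

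\begin{lemma}\label{lem:fill}
Fix $D\ge2$ and $\eta>0$. Given a pattern with at most $D$ free positions in each row and column, one can fill these positions with nonzero integers, in deterministic polynomial time, so that every submatrix with $a$ rows and term rank $\nu$ has rank at least $\nu-\eta a$.
\end{lemma}

The patterns will be built from the following objects.

\begin{definition}
A \emph{test} consists of a finite set $X$ of points and a finite set $\Omega$ of equally likely outcomes. Each outcome $\omega$ specifies nonempty sets $T_a(\omega)\subseteq X$ for $a\in\mathbb{Z}_6$, a point $\xi(\omega)\in T_0(\omega)$, and a probability measure $\mu_\omega$ on $X$. Both the law of $\xi(\omega)$ and the average of $\mu_\omega$ must be uniform on $X$. The test is
\begin{itemize}
\item \emph{$D$-bounded} if every $T_a(\omega)$ has at most $D$ points and every point lies in $T_a(\omega)$ for at most $D$ pairs $(a,\omega)$;
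\item \emph{$\eta$-colorable} if there is a map $\sigma:X\to\mathbb{Z}_6$, with six fibers of equal size, such that for at least a fraction $1-\eta$ of the outcomes there is $a_0\in\mathbb{Z}_6$ with $\sigma\equiv a_0+a$ on $T_a(\omega)$ for all $a$;
\item \emph{$\eta$-sound} if $\Pr[T_a(\omega)\subseteq\mathcal A\text{ and }\mu_\omega(\mathcal A)<1-\eta]\le\eta$ for all $a$ and all $\mathcal A\subseteq X$.
\end{itemize}
\end{definition}

The following consequence of the subcube test of \cite{BK,Sve} is also proved in the Appendix.

\begin{lemma}\label{lem:test}
Assume the Unique Games Conjecture, and let $1/\eta\ge9$ be an integer. There is a $D$ such that, among $D$-bounded tests, it is NP-hard to distinguish the $\eta$-colorable ones from the $\eta$-sound ones.
\end{lemma}

\begin{proposition}\label{prop:red}
Fix a rational $M\in[2,3]$ and integers $K\ge3$ and $D$, and put $\eta=K^{-2}$. From a $D$-bounded test one can construct in polynomial time a positive integer $n_0$ and a dynamical structure function, with rational coefficients and all $d_i=2$, such that
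\begin{align}
h/n_0&\le\frac M2-\frac16+\frac2K&&\text{if the test is $\eta$-colorable,}\label{eq:yes}\\
h/n_0&\ge M-\frac{2}{3\sqrt{3M}}-\frac{15}K&&\text{if the test is $\eta$-sound.}\label{eq:no}
\end{align}
\end{proposition}
\begin{IEEEproof}
\emph{The pattern.} Put $L=K^2$ and $n_0=M'L^3|\Omega|$, where $M'$ is the denominator of $M$. Since $\xi(\omega)$ is uniform, $|\Omega|/|X|$ is an integer, and it is at most $D$. All multiplicities below are therefore bounded integers.

The blocks are labeled $0,1,\dots,L$. For each point of $X$, each block $\lambda\ge1$ contains a \emph{light class} of $n_0/(L|X|)$ columns and a \emph{heavy class} of $(M-1)n_0/(L|X|)$ columns. In total there are $n_0$ light and $(M-1)n_0$ heavy columns. The free positions of a row form three \emph{terms}, which lie in different blocks. There are two kinds of rows.
\begin{enumerate}
\item For each $\omega$ and each ordered triple of distinct $\lambda_0,\lambda_1,\lambda_2\in\{1,\dots,L\}$, take $Mn_0/(L^3|\Omega|)$ rows. For $j=0,1,2$, term $j$ consists of the light and heavy classes of the points of $T_{2j}(\omega)$ in block $\lambda_j$.
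\item For each $\omega$ and each ordered pair of distinct $\lambda_0,\lambda_1\in\{1,\dots,L\}$, take $Kn_0/(L^2|\Omega|)$ rows. For $j=0,1$, term $j$ consists of the heavy classes of the points of $T_{3j}(\omega)$ in block $\lambda_j$. The last term is a single \emph{private} column, used by no other row. The private columns make up block $0$.
\end{enumerate}
The number of rows is $p_0\le(M+K)n_0$. Each row and each column has a bounded number of free positions.

The term rank is $p_0$. To see this, match each row of the second kind to its private column. Send each row of the first kind to the two classes of $\xi(\omega)$ in block $\lambda_0$. These classes contain $Mn_0/(L|X|)$ columns and receive $(L-1)(L-2)Mn_0/(L^3|X|)$ rows, which is fewer. This also shows that there are more columns than rows.

Fill the pattern by Lemma~\ref{lem:fill}, and keep a maximal independent set of rows. At most $\eta p_0$ rows are deleted. Apply Lemma~\ref{lem:embed} to the resulting matrix $F$.

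\emph{A covering problem.} Say that a set $Z$ of columns \emph{covers} a row if it contains one of its terms. Let $\tau$ be the minimum over $Z$ of $|Z|$ plus the number of uncovered rows, among all $p_0$ rows. We claim that
\begin{equation}\label{eq:tau}
\tau-2\eta p_0\le h\le\tau .
\end{equation}
For the upper bound, assign each covered row of $F$ to the block of a term contained in $Z$, and put the others in $I'$. The ranks in \eqref{eq:assign} then sum to at most $|Z|$.

For the lower bound, take an optimal partition in \eqref{eq:assign}. By K\"onig's theorem there is a set $Z_\lambda\subseteq C_\lambda$ such that the term rank of $F[I_\lambda,C_\lambda]$ equals $|Z_\lambda|$ plus the number of rows of $I_\lambda$ whose term in block $\lambda$ is not contained in $Z_\lambda$. Take $Z=\bigcup_\lambda Z_\lambda$. Passing from ranks to term ranks adds at most $\eta p_0$, and the deleted rows add at most $\eta p_0$. This proves \eqref{eq:tau}.

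\emph{Colorable tests.} In every block $\lambda\ge1$, put into $Z$ the light classes of the points with $\sigma\in\{0,1\}$ and the heavy classes of the points with $\sigma\in\{0,1,2\}$. Then
\[
|Z|=n_0/3+(M-1)n_0/2=(M/2-1/6)\,n_0 .
\]
For every $a_0\in\mathbb{Z}_6$, one of $a_0,a_0+2,a_0+4$ lies in $\{0,1\}$, and one of $a_0,a_0+3$ lies in $\{0,1,2\}$. Hence at most $\eta p_0\le2n_0/K$ rows are uncovered, and \eqref{eq:yes} follows.

\emph{Sound tests.} Take an optimal $Z$. Removing a private column from $Z$ uncovers at most one row, and removing an incomplete class uncovers none. We may thus assume that $Z$ is a union of classes. Let $\mathcal A_\lambda$ and $\mathcal B_\lambda$ be the sets of points whose light and heavy classes, respectively, in block $\lambda$ lie in $Z$. Let $\alpha_\omega$ be the fraction of $\lambda\in\{1,\dots,L\}$ with $\mu_\omega(\mathcal A_\lambda)\ge1-\eta$. Define $\beta_\omega$ in the same way from the $\mathcal B_\lambda$. Since the average of $\mu_\omega$ is uniform,
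\[
|Z|/n_0\ge\E[\alpha_\omega+(M-1)\beta_\omega]-M\eta .
\]

Draw $\omega$ and $\lambda_0,\lambda_1,\lambda_2\in\{1,\dots,L\}$ independently and uniformly. The event that $\mu_\omega(\mathcal A_{\lambda_j})<1-\eta$ for all three $j$ has probability $\E(1-\alpha_\omega)^3$. By soundness, the part of this event on which $T_{2j}(\omega)\subseteq\mathcal A_{\lambda_j}$ for some $j$ has probability at most $3\eta$. Two of the $\lambda_j$ coincide with probability at most $3/L=3\eta$. Hence at least $Mn_0(\E(1-\alpha_\omega)^3-6\eta)$ rows of the first kind are uncovered. In the same way, at least $Kn_0(\E(1-\beta_\omega)^2-3\eta)$ rows of the second kind are uncovered. With \eqref{eq:tau}, this gives
\[
\frac h{n_0}\ge\E\big[\alpha_\omega+M(1-\alpha_\omega)^3+(M-1)\beta_\omega+K(1-\beta_\omega)^2\big]-(9M+5K)\eta .
\]
For $\alpha,\beta\in[0,1]$, minimization in one variable gives
\begin{align*}
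\alpha+M(1-\alpha)^3&\ge1-\frac{2}{3\sqrt{3M}},\\
(M-1)\beta+K(1-\beta)^2&\ge M-1-\frac{(M-1)^2}{4K}\ge M-1-\frac1K .
\end{align*}
Since $(9M+5K)\eta\le14/K$, we obtain \eqref{eq:no}.
\end{IEEEproof}

\begin{theorem}\label{th:hard}
Assume the Unique Games Conjecture. For every constant $1\le\rho'<\rho$, it is NP-hard to approximate $h$ within a factor $\rho'$. This holds even for dynamical structure functions with rational coefficients in which every row has McMillan degree two.
\end{theorem}
\begin{IEEEproof}
Let $y=\rho/6$ and $M_0=1/(3y^2)=2.76\ldots$. Using $y^3=3y-1$, we find
\begin{equation}\label{eq:ratio}
\frac{M_0-2/(3\sqrt{3M_0})}{M_0/2-1/6}=\frac{2-4y^3}{1-y^2}=\frac{6y-6y^3}{1-y^2}=\rho .
\end{equation}
For rational $M$ close to $M_0$ and large $K$, the bound \eqref{eq:no} therefore exceeds $\rho'$ times the bound \eqref{eq:yes}. An approximation of $h$ within $\rho'$ would then distinguish the two cases of Lemma~\ref{lem:test}.
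\end{IEEEproof}

\begin{remark}
The rows of the second kind act like the edges of a vertex cover problem and create a gap of $2$ on the heavy columns. An unlimited supply of rows of the first kind would create a gap of $3$ on the light columns. However, the rows must be independent, so there can be at most $Mn_0$ of the first kind. Adding heavy columns makes room for more of them but pulls the overall gap towards $2$. The value $M_0$ balances these two effects.
\end{remark}

\section{Illustrative example}\label{sec:ex}

\begin{example}\label{ex:gap}
The simplest test already shows that the inequality $h\le\rho h^*$ cannot be improved. Let $X$ and $\Omega$ each have one element. This test is $\eta$-sound, because $T_a(\omega)\subseteq\mathcal A$ forces $\mathcal A=X$. Proposition~\ref{prop:red}, which uses no complexity assumption, produces a dynamical structure function that satisfies \eqref{eq:no}. We follow the first two steps of the algorithm on it.

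{\em Step 1:} No row of the second kind is deleted, since each has a private column. A block $\lambda\ge1$ has $Mn_0/L$ columns and meets $2(L-1)Kn_0/L^2>Mn_0/L$ such rows. The corresponding rows of $\tilde N(\lambda)$ are supported on $C_\lambda$, so they are dependent. Thus $1,\dots,L$ are roots of $\Delta$ and belong to $\Lambda$.

{\em Step 2:} Since $d_i=2$, constraint \eqref{eq:cover} reads $\sum_\lambda w_{\lambda i1}\ge1$. For a row of the first kind, set $w_{\lambda i1}=1/3$ at its three blocks. For a row of the second kind, set $w_{\lambda i1}=1/2$ at its two blocks other than block $0$. Set all other variables to zero. Counting columns gives $g(x(t))\le Mn_0$ for $t<1/3$ and $g(x(t))\le(M-1)n_0$ for $1/3\le t<1/2$. For larger $t$ we have $g(x(t))=0$. Hence $h^*\le(M/2-1/6)n_0$.

For $M=3$, the resulting lower bound on $h/h^*$ tends to $25/12=2.0833\ldots$ as $K\to\infty$. Letting $M\to M_0$ instead, \eqref{eq:ratio} and Theorem~\ref{th:alg} give
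\[
\sup h/h^*=12\sin(\pi/18),
\]
where the supremum is over all dynamical structure functions with $h>0$.
\end{example}

\section{Conclusions}\label{sec:con}

For every dynamical structure function, a linear program determines the minimal number of hidden states to within a factor $12\sin(\pi/18)$. For rational data, the bound and the self-loop dynamics of a realization within this factor can be found in polynomial time. The factor is sharp for the linear program. Under the Unique Games Conjecture it is also sharp for all polynomial-time algorithms, unless $\mathrm{P}=\mathrm{NP}$. The best factor for the total order $p+h$ is not determined here.

\appendix

\noindent\textbf{Proof of Lemma~\ref{lem:def}:}
\begin{IEEEproof}
Put $k=\max(1,\lceil n/r\rceil)$ and $\bar\mu=\mu/r\in[0,k]$. We first show that
\begin{equation}\label{eq:binom}
\E(r-S)_+\le r(1-\bar\mu/k)^k .
\end{equation}
Give $Y_j$ a set of $c_j$ switches, and turn on a uniformly random subset of $Y_j$ of them, independently for different $j$. Switches of the same variable then have the same probability of being off. Add $kr-n$ switches that are always off. List all switches so that their probabilities of being off satisfy $u_1\ge\dots\ge u_{kr}$ and the switches of each variable are consecutive. Note that $\sum_iu_i=kr-\mu$.

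Split the list into $r$ groups according to position modulo $r$. Since $c_j\le r$, no group contains two switches of one variable, so the switches within a group are independent. At least $(r-S)_+$ groups are entirely off. Therefore
\[
\E(r-S)_+\le\sum_{a=1}^r\prod_{i=0}^{k-1}u_{a+ir}.
\]
Let $v_i=u_{ir}$ for $1\le i<k$, and let $v_k=0$. Then $u_{a+ir}\ge v_{i+1}$ for $0\le i<k$, and $u_{a+ir}\le v_i$ for $1\le i<k$. Since $v_1\cdots v_k=0$, telescoping gives
\begin{align*}
\prod_{i=0}^{k-1}u_{a+ir}
&=\sum_{i=0}^{k-1}v_1\cdots v_i\,(u_{a+ir}-v_{i+1})\prod_{j=i+1}^{k-1}u_{a+jr}\\
&\le v_1\cdots v_{k-1}\sum_{i=0}^{k-1}(u_{a+ir}-v_{i+1}).
\end{align*}
The sum of the last expression over $a$ is $r\,v_1\cdots v_{k-1}(k-\bar\mu-v_1-\dots-v_{k-1})$. Apart from $r$, this is a product of $k$ nonnegative numbers with sum $k-\bar\mu$. The arithmetic-geometric mean inequality gives \eqref{eq:binom}.

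If $k\le2$, then $(1-\bar\mu/k)^k\le1-\bar\mu/k\le2-\bar\mu$, and the lemma follows. If $k\ge3$, then $n\ge(k-1)r+1$, so $n-r-1\ge(k-2)r$. It remains to prove
\begin{equation}\label{eq:scalar}
(1-\bar\mu/k)^k\le\max\{\kappa(k-2),\ 2-\bar\mu\}.
\end{equation}
For $k\ge26$ this holds because $\kappa(k-2)>1$. For $3\le k\le25$, the two terms on the right are equal at $\bar\mu=2-\kappa(k-2)\in[0,k]$. The left side has derivative in $[-1,0]$ on $[0,k]$, so it suffices to check \eqref{eq:scalar} at that point. There it reads
\[
(1+\kappa)^k(1-2/k)^k\le\kappa(k-2).
\]
For $k=3$ this is the equality \eqref{eq:kappa}. For $k=4,5,6$, the left side is below $0.074$, $0.096$, $0.113$, and the right side is above $0.083$, $0.125$, $0.167$, respectively. For $7\le k\le25$, the left side is at most $e^{-2}\,1.042^k$. This function is convex in $k$, so it suffices to compare it with $0.0418(k-2)$ at the endpoints. At $k=7$ it is below $0.181<0.209$, and at $k=25$ it is below $0.38<0.96$.
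\end{IEEEproof}

\noindent\textbf{Proof of Lemma~\ref{lem:fill}:}
\begin{IEEEproof}
As in \cite{Luck}, we control small eigenvalues by a determinant bound and then compare moments. Choose $\delta\in(0,1)$ and an integer $k\ge1$ with
\[
\frac{\log D^2}{\log(1/\delta)}\le\frac\eta2,\qquad(1-\delta/D^2)^k\le\frac\eta2 .
\]
Number the free positions $e=1,\dots,n$. Put $\beta=kn^k+1$ and $b_e=\sum_{j=1}^ke^j\beta^{j-1}$. These integers are polynomially bounded in $n$. If we add the $b_e$ over a multiset of at most $k$ indices, the base-$\beta$ digits of the result are the first $k$ power sums of the indices. By Newton's identities, two such multisets of equal size with the same sum of the $b_e$ coincide.

Fix a submatrix with $a$ rows and term rank $\nu\ge1$. Let $\Phi$ be its filling by independent variables $z_e$, uniform on the unit circle. Let $\Psi$ be its filling by $\zeta^{b_e}$, with a single $\zeta$ uniform on the unit circle. Both have operator norm at most $D$. For $j\le k$, the trace of $(\Phi\Phi^*)^j$ is a sum of monomials $z_{e_1}\bar z_{f_1}\cdots z_{e_j}\bar z_{f_j}$. In either filling, such a monomial has mean one if the multisets $\{e_i\}$ and $\{f_i\}$ coincide, and mean zero otherwise. Hence
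\begin{equation}\label{eq:mom}
\E\tr(I-\Psi\Psi^*/D^2)^k=\E\tr(I-\Phi\Phi^*/D^2)^k .
\end{equation}

Some $\nu\times\nu$ minor $f$ of $\Phi$ is a nonzero integer polynomial in the $z_e$, and $\Phi$ has rank $\nu$ almost surely. By the Cauchy--Binet formula, the product of the nonzero eigenvalues of $\Phi\Phi^*$ is at least $|f|^2$. Jensen's formula, applied to one variable at a time, gives $\E\log|f|\ge0$. If $n_\delta$ is the number of eigenvalues in $(0,\delta]$, it follows that
\[
0\le(\E n_\delta)\log\delta+a\log D^2,
\]
so $\E n_\delta\le\eta a/2$. Each eigenvalue above $\delta$ contributes at most $\eta/2$ to the trace on the right of \eqref{eq:mom}. That side is thus at most $a-\nu+\eta a$.

The trace on the left is at least $a-\rank\Psi$. For some $\zeta$ we therefore have $\rank\Psi\ge\nu-\eta a$, and the same bound holds for the rank over $\mathbb{Q}(\zeta)$. If the whole pattern has $p_0$ rows, every minor of $\Psi$ is an integer polynomial in $\zeta$ with coefficients of modulus at most $p_0!$. By Cauchy's root bound, a nonzero such polynomial does not vanish at $p_0!+1$. The entries $(p_0!+1)^{b_e}$ thus work for all submatrices at once, and they have polynomially many digits.
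\end{IEEEproof}

\noindent\textbf{Proof of Lemma~\ref{lem:test}:}\\
For $f:\mathbb{Z}_6^n\to\{0,1\}$, the degree-$d$ influence of coordinate $i$ is the sum of $|\hat f(\alpha)|^2$ over the characters $\alpha\in\mathbb{Z}_6^n$ that have $\alpha_i\ne0$ and at most $d$ nonzero coordinates. By Parseval's identity these influences sum to at most $d$. The set $\mathcal L(f)$ of coordinates whose degree-$d$ influence exceeds $\vartheta$ therefore has at most $d/\vartheta$ elements.

Let $\varepsilon n$ be an integer. Draw $x$ uniformly from $\mathbb{Z}_6^n$, and independently draw a sequence $S$ of $\varepsilon n$ independent uniform coordinates. Let $C_{x,S}$ be the set of vectors that agree with $x$ outside $S$. We use the following form of the ``It Ain't Over Till It's Over'' theorem of \cite{MOO}, stated as Theorem~4.1 in the arXiv version of \cite{Sve}.
\begin{quote}
For all $\varepsilon,\delta>0$ there are $\vartheta>0$ and integers $t,d$, independent of $n$, with the following property. If $f_1,\dots,f_t:\mathbb{Z}_6^n\to\{0,1\}$ each have mean at least $\delta$ and the sets $\mathcal L(f_j)$ are pairwise disjoint, then the probability that all $f_j$ vanish identically on $C_{x,S}$ is at most $\delta$.
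\end{quote}

\begin{IEEEproof}
Take $\varepsilon=\eta/2$ and $\delta=\eta/3$, and let $\vartheta,t,d$ be as above. Choose $k$ so that a binomial variable with parameters $k$ and $\delta$ is less than $t$ with probability at most $\eta/3$. Choose $\gamma>0$ with
\[
k\gamma\le\eta/2,\qquad 3\gamma k^2(d/\vartheta)^2\le\eta/3 .
\]
Start from a unique game whose value is at least $1-\gamma$ or at most $\gamma$.

\emph{Preparing the game.} We first make the degrees constant, following \cite{MR}. There is a constant $D_0$ such that $D_0$-regular bipartite multigraphs with any given number of vertices per side, and with normalized second singular value at most $\gamma$, can be constructed in polynomial time \cite[Chapter~21]{AB}. For each $v\in\mathcal V$, place such a graph between the edges at $v$ and $\deg v$ new copies of $v$. Whenever $e=(u,v)$ is joined to a copy, join $u$ to that copy with the permutation $\pi_e$. Discard the old edges and the old vertices of $\mathcal V$.

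Giving every copy the label of its original shows that the value does not decrease. Conversely, fix a labeling of the new game and a vertex $v$. Let $\alpha_j$ be the fraction of old edges at $v$ that the label $j$ would satisfy, and let $\beta_j$ be the fraction of copies labeled $j$. By the expander mixing lemma, the satisfied fraction of new edges at these copies is at most
\[
\sum_j\big(\alpha_j\beta_j+\gamma\sqrt{\alpha_j\beta_j}\big)\le\max_j\alpha_j+\gamma .
\]
Thus the value increases by at most $\gamma$. Repeat the operation on $\mathcal U$. All degrees are now $D_0$ on $\mathcal U$ and $D_0^2$ on $\mathcal V$, and the value is at least $1-\gamma$ or at most $3\gamma$. Finally, take the product of the label set with a set of size $1/\varepsilon$ on which the permutations act trivially. This keeps the value and makes $\varepsilon n$ an integer.

\emph{The test.} Let $X=\mathcal V\times\mathbb{Z}_6^n$. An outcome consists of a uniform $u\in\mathcal U$, independent uniform edges $e_j=(u,v_j)$ at $u$ for $1\le j\le k$, and an independent pair $(x,S)$. Write $(z\circ\pi)_i=z_{\pi(i)}$, and put
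\[
T_a(\omega)=\{(v_j,\ z\circ\pi_{e_j}):\ 1\le j\le k,\ z\in C_{x+a\mathbf 1,S}\},\qquad
\xi(\omega)=(v_1,\ x\circ\pi_{e_1}).
\]
Let $\mu_\omega$ be the law of $(v,z)$, where $v$ is the other end of a uniform edge at $u$ and $z$ is uniform. By regularity, this is a test. Since $n$, $k$ and $D_0$ are constants, it has polynomial size and is $D$-bounded for a constant $D$.

\emph{Large value.} Suppose that a labeling $b$ satisfies at least a fraction $1-\gamma$ of the edges. Put $\sigma(v,z)=z_{b(v)}$, which has fibers of equal size. With probability at least $1-k\gamma-\varepsilon\ge1-\eta$, all $e_j$ are satisfied and $b(u)\notin S$. In that case $\sigma\equiv x_{b(u)}+a$ on $T_a(\omega)$. The test is thus $\eta$-colorable.

\emph{Small value.} Suppose that the value is at most $3\gamma$, and fix $a$ and $\mathcal A\subseteq X$. Let $f_v(z)=1$ if $(v,z)\notin\mathcal A$, and $f_v(z)=0$ otherwise. For $e=(u,v)$, put $f_e(z)=f_v(z\circ\pi_e)$, so that $\mathcal L(f_e)=\pi_e(\mathcal L(f_v))$. The inclusion $T_a(\omega)\subseteq\mathcal A$ means that all $f_{e_j}$ vanish on $C_{x+a\mathbf 1,S}$.

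Label each $v$ by a random element of $\mathcal L(f_v)$. Independently, label each $u$ by a random element of $\mathcal L(f_{e'})$ for a random edge $e'$ at $u$. Use an arbitrary label when the set is empty. The expected satisfied fraction is at least $(\vartheta/d)^2\Pr[\mathcal L(f_{e_1})\cap\mathcal L(f_{e_2})\ne\emptyset]$, and it is at most $3\gamma$. By the choice of $\gamma$, the sets $\mathcal L(f_{e_j})$ are pairwise disjoint except with probability $\eta/3$.

The condition $\mu_\omega(\mathcal A)<1-\eta$ depends only on $u$. When it holds, at least a fraction $\eta-\delta\ge\delta$ of the edges at $u$ have $\E f_e\ge\delta$. By the choice of $k$, at least $t$ of the $e_j$ then have this property, except with probability $\eta/3$. Outside these two exceptional events, condition on $u$ and the edges. Since $x+a\mathbf 1$ is uniform, the quoted theorem bounds the probability of $T_a(\omega)\subseteq\mathcal A$ by $\delta=\eta/3$. The three contributions sum to $\eta$, so the test is $\eta$-sound.
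\end{IEEEproof}

\end{document}
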